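# Learning and Tracking Deterministic Actions at Any Constant Observation Rate on Non-Expanding Causal Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the problem of learning a deterministic action model while tracking its hidden state. The domain has $n$ fluents over a fixed finite set of values, and $m$ actions. An action may rewrite every fluent by an arbitrary function of its neighbors in a bounded-degree causal graph. At each step, each fluent is observed independently with a fixed probability $p>0$, which may be arbitrarily small. Each action is chosen before the observation that immediately precedes it is drawn.

Suppose the causal graph is known and is planar, excludes a fixed minor, or is a grid of fixed dimension. We give a learner that takes $O(n)$ time per step and, over an infinite execution, mispredicts $O(mn)$ fluent values in expectation, hidden values included. This error bound is optimal up to a constant, which depends heavily on $p$. If the graph is unknown, time and errors remain polynomial. For general bounded-degree graphs, the running time is governed by the size up to which sets expand in some subgraph. Under an exponential-security assumption on Goldreich's generator, we prove a converse. A class of known bounded-degree graphs is then tractable for all value sets and observation rates exactly when this size is $O(\log n)$ for every expansion constant.

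## 1. Introduction

An agent in an unfamiliar domain knows neither what its actions do nor what state the world is in. Amir and Chang (2008) call the joint problem *Simultaneous Learning and Filtering* (SLAF). They observe that partial observation destroys the conditional independence on which efficient inference usually rests. They propose that determinism, together with frequent observation of every fluent, can take its place.

Their polynomial bounds establish this for actions without conditional effects, under further conditions on failures and preconditions. In that case no fluent's new value is computed from another fluent, so the problem largely splits into one problem per fluent. Conditional effects remove this decomposition. One wrong value can produce several wrong values at the next step, and sparse observations correct only a few of them. Even on a planar grid, local rules can carry out universal computation, and the treewidth grows with the domain.

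This paper shows how far determinism goes when conditional effects are arbitrary but local. We fix the number of values per fluent, the degree of the causal graph, and the probability $p>0$ with which each fluent is independently observed. We ask the learner to predict the *whole* state at every step, and we count all wrong values over an infinite execution. Actions may be adversarial, except that they cannot react to the most recent observation.

The main result is a learner, Cone-SLAF, whose cost depends on a graph parameter that we call the *expansion scale*. Informally, this is the size $K$ up to which all sets can expand in some subgraph. On a known graph, Cone-SLAF takes time $2^{O(K)}n$ per step and makes $O(Kmn)$ errors in expectation (Theorem 5.2). The scale is constant for bounded-degree planar graphs, bounded-degree graphs excluding a fixed minor, and grids of fixed dimension. On these graphs every deterministic local domain is tractable at every constant observation rate. No mixing, stability, or injectivity is required of the actions.

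We also prove a conditional converse. On *every* bounded-degree graph of large expansion scale we construct a domain whose tracking, at a small constant observation rate, would break Goldreich's generator (Theorem 6.1). Under Assumption 6.2, this classifies all bounded-degree classes of causal graphs (Corollary 6.3).

Our learner outputs one state and a set of rules. Unlike the algorithms of Amir and Chang, it does not represent all consistent models. Its constants are large, and the results concern complexity rather than practical performance.

Section 2 defines the problem. Section 3 shows how to reduce errors in a small region, Section 4 covers the graph by such regions, and Section 5 gives the learner. Section 6 treats expanding graphs, Section 7 gives two extensions, and Section 8 discusses earlier work. The proofs are in Appendix A.

## 2. Learning and Tracking from Random Observations

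**Definition 2.1** A *local transition system* consists of:

- a set $V$ of $n\ge2$ fluents, each taking values in a set $\Sigma$ of size $\sigma\ge2$;
- a set of $m$ actions;
- an undirected *causal graph* $G$ on $V$ of degree at most $\Delta$, where $\Delta\ge1$;
- a *rule* $f_{a,v}:\Sigma^{N[v]}\to\Sigma$ for each action $a$ and fluent $v$, where $N[v]$ consists of $v$ and its neighbors.

We fix $p\in(0,1)$ and write $q=1-p$ and $d=\Delta+1$. A ball of radius $t$ in $G$ has at most $d^t$ vertices. Logarithms are to base 2 unless a base is shown. In the upper bounds, $O(\cdot)$ hides constants that depend on $\Delta,\sigma,p$.

**Definition 2.2** An *execution* starts in an arbitrary state $x_0\in\Sigma^V$ and follows
$$x_t(v)=f_{a_t,v}\big(x_{t-1}|_{N[v]}\big).$$
The observation at time $t\ge0$ is a set $O_t\subseteq V$ together with $x_t|_{O_t}$. Actions and observed sets are generated in the order
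$$a_1,\ O_0,\ a_2,\ O_1,\ a_3,\ O_2,\ \dots \tag{1}$$
Each action may depend arbitrarily on $x_0$ and on everything earlier in this list. Each $O_t$ contains each fluent independently with probability $p$, independently of $x_0$ and of everything earlier.

A *learner* outputs a prediction $\hat x_t$ from $a_1,\dots,a_t$ and the observations at times $0,\dots,t-1$. Its *loss* is
$$\sum_{t\ge1}\big|\{v:\hat x_t(v)\ne x_t(v)\}\big|.$$

Order (1) allows the actions to come from an expert who sees the true state, or from an agent acting on its predictions. Finite expected loss implies that, with probability one, the learner eventually predicts every state exactly.

**Example 2.3** Let the fluents be the cells of a square board, each adjacent to the eight around it. One action advances the Game of Life. Other actions apply different local rules, which may vary from cell to cell. The learner knows none of the rules and sees one cell in a thousand at each step.

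Even with known rules, the obvious method has no useful guarantee here. It simulates an estimate and overwrites the observed cells. The expected number of errors is then multiplied by at most $qd$ per step, which helps only when $p>8/9$. □

**Definition 2.4** For $0<\varepsilon\le1$, the *expansion scale* $K_\varepsilon(G)$ is the least $K$ with the following property. Every nonempty $U\subseteq V$ has a nonempty subset $S$ such that $|S|\le K$ and at most $\varepsilon|S|$ edges join $S$ to $U\setminus S$.

**Example 2.5** Fix $\Delta$ and an excluded minor. Recursive use of separators (Lipton & Tarjan, 1980; Alon, Seymour, & Thomas, 1990) splits any $G[U]$ into components of bounded size by deleting at most $\varepsilon|U|/2$ edges. Some component serves as $S$, so $K_\varepsilon$ is bounded independently of $n$.

The same holds when balls grow uniformly subexponentially, as in grids of fixed dimension. Indeed, if a ball $S$ of $G[U]$ has more than $\varepsilon|S|$ boundary edges, then the next ball is larger by a factor of at least $1+\varepsilon/\Delta$.

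For a family of expanders and small enough $\varepsilon$, we have $K_\varepsilon=\Omega(n)$. □

## 3. Correcting an Estimate

This section assumes that the rules are known. We show that a constant number of steps suffices to divide the expected number of errors by twelve. The constant is independent of the size of the region being corrected. This lets Section 4 choose the regions after the number of steps is fixed.

### 3.1 Clamping a Distribution

A deterministic step can increase the number of wrong values. It cannot increase the *code length* $-\log\mu(z)$ of the true state $z$, if the distribution $\mu$ is moved forward by the same step. We therefore measure error by code length.

Bayesian conditioning need not reduce this quantity by a constant factor. If $\mu(z)$ is tiny and the remaining mass is spread over many Hamming neighbors of $z$, conditioning gains only about $\log(1/q)$ bits. We use two other operations. Let $\mu$ be a distribution on $\Sigma^W$, with $W$ ordered, and suppose the coordinates in $O\subseteq W$ are observed.

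- **Clamp** returns the distribution generated coordinate by coordinate as follows. A coordinate in $O$ gets its observed value. Any other coordinate is drawn from $\mu$ conditioned on all earlier coordinates.
- **Guess** assigns to each coordinate $i$ its most likely value under $\mu$, conditioned on the observed coordinates before $i$.

Ties are broken by a fixed order. When a conditioning event has probability zero, we use the uniform distribution.

**Lemma 3.1** *Fix $z$ with code length $\ell=-\log\mu(z)<\infty$, and observe each coordinate of $z$ independently with probability $p$. Then:*

1. *the expected code length of $z$ after Clamp is $q\ell$;*
2. *Guess gets at most $\ell/p$ coordinates wrong in expectation.*

PROOF See Appendix A.1. □

### 3.2 Decoding a Cone

**Definition 3.2** A *cone* of height $T$ consists of sets of fluents $C_0\supseteq\dots\supseteq C_T$ and a parent set $N(v)\ni v$ for each $v\in C_1$, such that:

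- $C_{t-1}=\bigcup_{v\in C_t}N(v)$ for $1\le t\le T$;
- each $N(v)$ has at most $d$ members, and each fluent lies in at most $d$ of these sets.

We call $C_0$ the *base* and $C_T$ the *top*. The *nodes* are the pairs $(v,t)$ with $v\in C_t$. For $t\ge1$, the parents of $(v,t)$ are the nodes $(u,t-1)$ with $u\in N(v)$.

A *run* on a cone starts from some $z_0\in\Sigma^{C_0}$. At each step $t=1,\dots,T$, rules are announced that compute $z_t\in\Sigma^{C_t}$ from the values of the parents. These rules may depend on the entire past. Each node of layer $t$ is then observed independently with probability $p$.

---

**PROCEDURE Decode**$(y_0)$

*Input: an estimate $y_0$ of $z_0$, and the rules and observations of a run of height $T=T_1+T_2$.*

1. Compute $y_1,\dots,y_T$ from $y_0$ by the rules. An *alarm* is an observed node $(v,t)$ with $1\le t\le T_1$ whose value differs from $y_t(v)$.
2. Let $S$ be the set of ancestors of alarms in layer $0$. Let $W_T$ be the set of descendants of $S$ in layer $T$. Put $W_{t-1}=\bigcup_{v\in W_t}N(v)$. If $W_T$ is empty, return $y_T$.
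3. Let $\mu$ be the product distribution on $\Sigma^{W_0}$ in which each coordinate differs from $y_0$ with probability $\alpha=d^{-4T}$, all other values being equally likely.
4. For $t=1,\dots,T$:
   (a) replace $\mu$ by its image on $\Sigma^{W_t}$ under the rules of step $t$;
   (b) if $T_1<t<T$, apply Clamp with the observations of step $t$.
5. On $W_T$, return the result of Guess with the observations of step $T$. Elsewhere return $y_T$.

---

Figure 1: Correcting an estimate inside one cone.

The first $T_1$ steps locate the errors, and the remaining steps correct them. Locating them first makes the initial code length $O(T)$ bits per error, however large the cone is.

**Theorem 3.3 (Contraction)** *There are $T_1,T_2$, depending only on $\Delta,\sigma,p$, such that the following holds for every run on every cone of height $T_1+T_2$. If $y_0$ differs from $z_0$ in $e$ places, then the output of Decode differs from $z_T$ in at most $e/12$ places in expectation. Decode takes time $2^{O(|C_T|)}$.*

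PROOF See Appendix A.2. □

From now on, $T$ denotes this constant height.

## 4. Covering the Causal Graph

To use Theorem 3.3 we need small cones whose tops cover $V$. Their bases must not overlap much, because an error is charged once for every base that contains it.

A *cover* is a collection of cones with nonnegative weights such that, for every fluent,

- the cones whose tops contain it have total weight at least $1$;
- the cones whose bases contain it have total weight at most $3$.

A *cone of $G$* is a cone with $N(v)=N[v]$. Its base is the set of fluents within distance $T$ of its top.

**Theorem 4.1** *There is $\varepsilon>0$, depending only on $\Delta$ and $T$, with the following property. Suppose a list of cones includes all cones of $G$ with connected tops of size at most $K_\varepsilon(G)$. Then, in time polynomial in the size of the list, one can find a cover by at most $2n$ of its cones, with weights that are multiples of $1/(2n)$.*

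PROOF See Appendix A.3. □

The cover is found by a linear program that uses only the list. It does not need to know which cones belong to $G$.

## 5. Learning While Filtering

A *candidate* is a pair $(v,N)$ that proposes $N$ as the parent set of $v$. If $G$ is known, the candidates are the $n$ pairs $(v,N[v])$. Otherwise they are all pairs with $v\in N$ and $|N|\le d$, of which there are at most $n^d$.

A *record* is a tuple $(v,N,a,z,b)$, where $(v,N)$ is a candidate, $a$ is an action, $z\in\Sigma^N$ and $b\in\Sigma$. It *occurs* at time $t$ if $a_t=a$, $x_{t-1}|_N=z$ and $x_t(v)=b$. It is *witnessed* at time $t$ if, in addition, $N\subseteq O_{t-1}$ and $v\in O_t$.

The learner stores witnessed records. A candidate is *refuted* when two of its stored records differ only in $b$. The *table* of an unrefuted candidate maps $(a,z)$ to the stored value $b$, or to a fixed default if none is stored.

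**Lemma 5.1** *For each record, the expected number of times that it occurs without having been witnessed earlier is at most $2p^{-(d+1)}$.*

PROOF See Appendix A.4. □

Figure 2 gives the learner. A *vote* on $v$ selects the value of largest total weight among the cones whose tops contain $v$.

---

**PROCEDURE Cone-SLAF**

Let $s$ be any state. For each epoch $j=0,1,\dots$, consisting of times $jT+1,\dots,jT+T$:

1. If there is no cover yet, or the cover uses a refuted candidate, compute a cover from unrefuted candidates by Theorem 4.1. Increase the permitted top size from $1$ until the linear program is feasible. If $G$ is known, list only connected tops.
2. At each time in the epoch, let every cone simulate its tables from $s$. Predict each fluent by a vote.
3. After the last observation of the epoch, run Decode in every cone, with estimate $s$ and with its tables as the rules. Replace $s$ by the vote on the outputs.
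4. Store the records witnessed during the epoch.

---

Figure 2: Simultaneous learning and filtering by overlapping cones.

**Theorem 5.2 (Main Theorem)** *For all $\Delta,\sigma,p$ there is $\varepsilon>0$ such that the following hold for every local transition system and every execution as in Definition 2.2. Let $K=K_\varepsilon(G)$.*

1. ***Known graph, unknown rules.*** *Cone-SLAF has expected loss $O(Kmn)$. After preprocessing in time $2^{O(K)}\mathrm{poly}(n,m)$, it takes time $2^{O(K)}n$ per step and space $2^{O(K)}n+O(mn)$. Its current tables, applied to the true states, give $O(mn)$ wrong values in total in expectation.*
2. ***Unknown graph and rules.*** *Cone-SLAF has expected loss $O(Kmn^{d})$ and takes time $n^{O(K)}\mathrm{poly}(m)$ per step.*
3. ***Known graph and rules.*** *If the true rules are used as tables, then with probability at least $1-\delta$ all predictions after the first $O(\log(n/\delta))$ steps are exact. Here $a_{t+1}$ may also depend on $O_t$.*

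PROOF See Appendix A.5. □

**Corollary 5.3** *Fix $\Delta,\sigma,p$ and a class of graphs of degree at most $\Delta$ that excludes a fixed minor or has uniformly subexponential growth. On a known graph from this class, Cone-SLAF takes time $O(n)$ per step after polynomial preprocessing, and has expected loss $O(mn)$. On an unknown graph from the class, time and expected loss are polynomial.*

The bound $O(mn)$ is optimal up to its constant. Let each action set the fluents to a fixed vector, with these vectors chosen independently and uniformly. Executing each action once costs every learner $(1-1/\sigma)mn$ errors in expectation.

## 6. Expanding Causal Graphs

A $k$-ary *hypergraph* $H$ is a list of ordered $k$-tuples, each with distinct entries. It is *$(r,\beta)$-expanding* if any $j\le r$ of its tuples together contain at least $\beta kj$ vertices. Given a predicate $P:\{0,1\}^k\to\{0,1\}$, the generator $\mathrm{Gen}_{H,P}$ of Goldreich (2000) assigns uniform bits to the vertices and outputs the value of $P$ on every tuple.

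The following reduction is unconditional.

**Theorem 6.1** *Fix $\Delta$ and $\varepsilon\in(0,1]$. For every sufficiently large $k$ there are positive constants $\sigma,p,\rho,b,c$ with the following property. Let $G$ have degree at most $\Delta$, let $K=K_\varepsilon(G)$, and let $P$ be any $k$-ary predicate. Then there are a one-action system on $G$ with $\sigma$ values, a distribution of initial states, and a fluent $u$ for which the following holds.*

*Suppose $\tau\ge1$ and $n\tau\le c2^{cK}$. Suppose a circuit of size $s$ computes $x_{\rho\tau}(u)$ from the observations up to time $\rho\tau$ with probability at least $2/3$. Then a circuit of size $O(s+n\tau)$ distinguishes $\mathrm{Gen}_{H,P}$ from uniform with advantage at least $c/\tau^2$. Here $H$ is a $(cK,0.9)$-expanding hypergraph with at most $4kn$ vertices, all but $2k$ of which lie in at most $b$ tuples.*

PROOF See Appendix A.6. □

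**Assumption 6.2** For infinitely many $k$ there is a $k$-ary predicate $P$ such that, for each $b$, some $\gamma>0$ satisfies the following. Let $H$ be $(r,0.9)$-expanding with $\nu$ vertices, all but $2k$ of which lie in at most $b$ tuples. If $r\ge(\log\nu)/\gamma$, then no circuit of size $2^{\gamma r}$ distinguishes $\mathrm{Gen}_{H,P}$ from uniform with advantage $2^{-\gamma r}$.

This is a version of the expander-based assumptions of Goldreich (2000) and Applebaum and Raykov (2016). It is strong, since it asks for security exponential in $r$ on every such hypergraph. We restrict it to generators of linear output length. For long outputs, there is evidence that expansion alone does not ensure security (Oliveira, Santhanam, & Tell, 2018).

Call a class of graphs *tractable* if, for every $\sigma$ and $p$, some learner that is given a graph from the class takes time $\mathrm{poly}(n,m)$ per step and has expected loss $\mathrm{poly}(n,m)$ on every system and execution.

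**Corollary 6.3 (Classification)** *Let $\mathcal G$ be a class of bounded-degree graphs. If $K_\varepsilon(G)=O(\log n)$ on $\mathcal G$ for every fixed $\varepsilon$, then $\mathcal G$ is tractable. Otherwise, under Assumption 6.2, it is not tractable, even for systems with one action whose rules are given to the learner.*

PROOF See Appendix A.7. □

## 7. Extensions

**Disturbed dynamics.** Suppose the graph and rules are known, but an adversary overwrites some fluents after each action, before the next observed set is drawn.

**Theorem 7.1** *In this setting, let $Z$ be the number of values overwritten during the first $J$ epochs. With $K$ as in Theorem 5.2, the expected loss of Cone-SLAF in those epochs is $O(n+K\,\mathbb E Z)$.*

PROOF See Appendix A.5. □

This applies to stochastic domains in which each fluent departs from a known local rule with probability at most $\eta$ per step. The long-run expected fraction of wrong predictions is then $O(K\eta)$.

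**Acting on predictions.** Let $\pi$ be any policy designed for a fully observable domain. An agent may choose $a_{t+1}=\pi(\hat x_t)$, since this respects order (1). In the known-graph case of Corollary 5.3, it departs from $\pi(x_t)$ at only $O(mn)$ steps in expectation.

## 8. Comparison with Related Work

The closest work is that of Amir and Chang (2008), which builds on logical filtering (Amir & Russell, 2003). Their exact belief formulas stay compact for unconditional effects when every fluent is observed at bounded intervals. For general injective actions, their bounded-size representation is an approximation. Logical circuits handle conditional effects (Shahaf & Amir, 2006), but they grow with the execution and are queried by satisfiability solvers. We give up the full belief state and obtain efficient prediction with arbitrary local effects.

Later work treats safe learning under partial observation (Le, Juba, & Stern, 2024) and learning well-formed STRIPS domains from action traces (Gösgens, Jansen, & Geffner, 2025). Qiu et al. (2024) learn networked dynamics from example transitions. To our knowledge, none of these gives a bound on errors in the hidden state under general conditional effects. Collecting local records, as in Lemma 5.1, is elementary. The main difficulty is the tracking.

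Boyen and Koller (1998) and Rebeschini and van Handel (2015) analyze filters that work on blocks of variables, and our cones are in that tradition. Their methods allow stochastic dynamics and noisy sensors. Their error bounds rely on mixing in the dynamics, which deterministic systems need not have. In our analysis all contraction comes from the observations. Bagnoli and Rechtman (1999) study the overwriting method of Example 2.3 for cellular automata. They find numerically that chaotic rules need an observation rate above a positive threshold. Theorem 5.2(3) shows that a different linear-time method has no such threshold on any grid.

For constraint satisfaction and worst-case inference in graphical models, treewidth marks the boundary of tractability, under complexity assumptions (Grohe, 2007; Chandrasekaran, Srebro, & Harsha, 2008). Corollary 6.3 is a result of the same kind, with a different boundary.

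Several tools are borrowed. Lemma 3.1(1) is a pointwise form of the chain-rule proof of Shearer's inequality (Chung, Graham, Frankl, & Shearer, 1986). Lemma 3.1(2) uses the halving argument (Littlestone, 1988). Having bounded expansion scale for every $\varepsilon$ is hyperfiniteness of all subgraphs. That this yields random partitions cutting each edge rarely is due to Romero, Wrochna, and Živný (2021) and Elek (2021). We reprove it to track the dependence on $K$.

Section 6 is related to probing-resilient circuits (Ishai, Sahai, & Wagner, 2003) and leakage-resilient stream ciphers (Dziembowski & Pietrzak, 2008), which do not prescribe the wiring graph. Its proof uses the spectral-profile argument of Goel, Montenegro, and Tetali (2006), the cluster argument of Aizenman and Lebowitz (1988), and the closure operation familiar from expander codes (Sipser & Spielman, 1996).

## 9. Conclusions

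On bounded-degree causal graphs of constant expansion scale, determinism and any constant rate of independent random observation suffice for efficient learning and tracking. The form of the local rules plays no role. Under Assumption 6.2, superlogarithmic expansion scale is the only obstacle for known bounded-degree graphs.

Three questions remain open. Can the constants be made practical? Can unknown rules be handled when actions react to the latest observation? Can the converse be based on a more standard assumption?

## Appendix A. Proofs

We use the standard bound that, in a graph of degree at most $\Gamma\ge1$, a given vertex lies in at most $(3\Gamma)^j$ connected sets of size $j$.

### A.1 Proof of Lemma 3.1: Clamp and Guess

Let $\ell_i=-\log\mu(z_i\mid z_{<i})$, so that $\ell=\sum_i\ell_i$. After Clamp, the code length of $z$ is $\sum_{i\notin O}\ell_i$. Its expectation is $q\ell$.

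For Guess, let $\beta_i$ be the probability of $z_i$ under $\mu$ given the observed coordinates before $i$. The product $\prod_{i\in O}\beta_i$ is the probability of agreeing with $z$ on $O$, so it is at least $2^{-\ell}$. A wrong guess at $i$ implies $\beta_i\le1/2$. Hence at most $\ell$ guesses inside $O$ are wrong.

The guess at $i$ is independent of whether $i\in O$. So the expected number of wrong guesses inside $O$ is $p$ times the expected total. □

### A.2 Proof of Theorem 3.3: Contraction

Call a node $(v,t)$ *wrong* if $y_t(v)\ne z_t(v)$. A wrong node above layer $0$ has a wrong parent. It is therefore joined to one of the $e$ initial errors by a path of wrong nodes. Every node has at most $d$ parents and at most $d$ children.

**Errors outside $W_T$.** For an initial error $u$, let $D_t(u)$ be the set of its wrong descendants in layer $t$. This set is determined before layer $t$ is observed. Let $E_u$ be the event that $D_1(u),\dots,D_{T_1}(u)$ are all nonempty and contain no observed node.

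Take a wrong node of the top outside $W_T$, and follow a path of wrong nodes back to an initial error $u$. Then $u\notin S$, so $E_u$ holds. The node also descends from $D_{T_1}(u)$. Hence the number of such nodes is at most
$$\sum_u \mathbf 1_{E_u}\,|D_{T_1}(u)|\,d^{T_2}.$$
Given the past, a set of $j$ nodes goes unobserved with probability $q^j$. Also $jq^j\le q+\dots+q^j\le1/p$. Conditioning layer by layer bounds the expectation of the sum by
$$e\,q^{T_1-1}d^{T_2}/p. \tag{2}$$

**Errors inside $W_T$.** Layer $t$ has at most $ed^t$ alarms, each with at most $d^t$ ancestors in layer $0$. Since $T_1<T$ and $d\ge2$, we get $|S|\le ed^{2T}$, and so $|W_0|\le ed^{4T}$.

In the initial distribution $\mu$, a wrong coordinate contributes at most $\log(\sigma/\alpha)$ to the code length of $z_0|_{W_0}$. A correct coordinate contributes $-\log(1-\alpha)\le2\alpha$. The code length is thus at most
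$$\ell_0=e\,(4T\log d+\log\sigma+2).$$

Condition on the run through step $T_1$. This fixes all the sets $W_t$, and the later observations remain fresh. Step 4(a) cannot increase the code length of the true values, whatever rules are announced. By Lemma 3.1, each of the $T_2-1$ applications of Clamp multiplies its conditional expectation by $q$. The expected number of errors made by Guess is therefore at most
$$q^{T_2-1}\ell_0/p. \tag{3}$$

**Choice of constants.** Put $T_1=\lceil\ln(2d)/p\rceil T_2+1$. Then $q^{T_1-1}d^{T_2}\le2^{-T_2}$, and $T$ is linear in $T_2$. The sum of (2) and (3) is at most
$$\frac ep\Big(2^{-T_2}+q^{T_2-1}(4T\log d+\log\sigma+2)\Big).$$
This is at most $e/12$ for a large enough constant $T_2$.

**Time.** We have $|C_0|\le d^T|C_T|$. Each distribution is a table of at most $\sigma^{|C_0|}$ rationals. There are constantly many stages, and each multiplies the bit lengths by at most $2^{O(|C_0|)}$. □

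### A.3 Proof of Theorem 4.1: Existence and Computation of a Cover

Set
$$\eta=d^{-T},\qquad J=3/\eta,\qquad M=6\Delta/\eta,\qquad \varepsilon=\eta/(6M^J),\qquad K=K_\varepsilon(G).$$
Call a partition of $V$ *small* if its parts are connected and have size at most $K$.

**Cutting little weight.** We claim that, for any nonnegative edge weights of total $1$, some small partition cuts weight at most $\eta$.

Let $w(v)$ be the total weight of the edges at $v$, so that $\sum_v w(v)=2$. Make each vertex with $w(v)=0$ a part by itself. Give each other vertex the level $\lfloor\log_M w(v)\rfloor$. We cut three kinds of edges.

1. Consider an edge whose ends differ in level by at least two. Its weight is at most $w(v)/M$, where $v$ is its higher end. All such edges together weigh at most $2\Delta/M=\eta/3$.
2. Group the levels into bands of $J$ consecutive levels. For one of the $J$ possible offsets, the edges that join consecutive levels in different bands weigh at most $1/J=\eta/3$.
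3. Let $U$ be the vertex set of a band. Repeatedly apply Definition 2.4 to what remains of $U$, and remove the set $S$ it supplies. This partitions $U$ into sets of size at most $K$ and cuts at most $\varepsilon|U|$ edges inside $U$. Each of these weighs at most $M^J\min_{v\in U}w(v)$. Over all bands, the weight cut is at most $2\varepsilon M^J=\eta/3$.

Splitting the parts into connected components cuts no further edges. This proves the claim.

**A random partition.** By the minimax theorem, some distribution on small partitions cuts each edge with probability at most $\eta$. The ball of radius $T$ around a fluent $u$ has a spanning tree with at most $d^T$ edges. It therefore meets at most $1+\eta d^T=2$ parts in expectation.

Give the cone of $G$ with top $B$ a weight equal to the probability that $B$ is a part. Each fluent then lies in tops of total weight $1$. It lies in bases of total weight at most $2$, because $u$ belongs to the base of this cone exactly when $B$ meets the ball around $u$.

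**The linear program.** Use one nonnegative variable for each listed cone. For each fluent, require top weight at least $1$ and base weight at most $2$. We have shown that these $2n$ constraints are feasible. A basic feasible solution can be found in polynomial time and has at most $2n$ nonzero weights. Rounding them up to multiples of $1/(2n)$ adds at most $1$ to any base weight. □

### A.4 Proof of Lemma 5.1: Records Are Soon Witnessed

Fix a record and consider only times of one parity. Let $E_t$ be the event that the record occurs at time $t$ and was not witnessed at an earlier time of that parity.

By order (1), $E_t$ is determined before $O_{t-1}$ and $O_t$ are drawn. Given $E_t$, the record is therefore witnessed at time $t$ with probability at least $p^{d+1}$. There is at most one first witnessing time of that parity, so $\sum_t p^{d+1}\Pr(E_t)\le1$. Adding the two parities proves the lemma. □

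### A.5 Proofs of Theorems 5.2 and 7.1: Loss and Running Time

The true candidates $(v,N[v])$ are never refuted. By Theorem 4.1, Step 1 of Cone-SLAF always finds a cover with tops of size at most $K$.

Let $e_j$ be the number of differences between $s$ and $x_{jT}$ at the start of epoch $j$. Call an unrefuted candidate $(v,N)$ *faulty* in that epoch if its table, applied to $(a_t,x_{t-1}|_N)$, differs from $x_t(v)$ at some time $t$ of the epoch. Let $F_j$ be the number of faulty candidates, and let $L$ be the total number of candidates.

**Counting faults.** The record that occurs at a fault was not stored at the start of the epoch. So it has not been witnessed before its first occurrence in that epoch. Charge the faulty candidate to this occurrence. No occurrence of a record is charged twice, and there are at most $Lm\sigma^{d+1}$ records. Lemma 5.1 gives
$$\sum_j\mathbb E F_j\le 2Lm(\sigma/p)^{d+1}=O(Lm). \tag{4}$$

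**One epoch.** Condition on the history through $O_{jT}$. This fixes $s$, $x_{jT}$, the cover and the tables.

For each cone, define a *reference run*. It starts from $x_{jT}|_{C_0}$, follows the cone's tables under the actual actions, and is observed on the actual sets $O_t$. This is a run in the sense of Section 3.2, since $O_t$ is independent of $a_t$ and of everything before it. Theorem 3.3 applies to it.

Each fluent lies in bases of total weight at most $3$. Hence the weighted number of decoding errors in all reference runs is at most $3e_j/12$ in expectation.

If a cone uses no faulty candidate, its reference run agrees with the true execution. The cones that use a given candidate $(v,N)$ have $v$ in their bases, so they have total weight at most $3$. Each of them makes at most $K$ errors. Thus, on every outcome, the actual weighted number of errors exceeds that of the reference runs by at most $3KF_j$.

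A vote can be wrong only if the cones that are wrong there have total weight at least $1/2$. Therefore
$$\mathbb E e_{j+1}\le\tfrac12\,\mathbb E e_j+6K\,\mathbb E F_j. \tag{5}$$
Since $e_0\le n$, summing gives, for every $J$,
$$\sum_{j<J}\mathbb E e_j\le2n+12K\sum_{j<J}\mathbb E F_j. \tag{6}$$

**Predictions.** In a cone with no faulty candidate, each initial error causes at most $d^T$ errors in any simulated layer. The same voting argument shows that each prediction in epoch $j$ has at most $6d^Te_j+6KF_j$ errors. With (6), the expected loss in the first $J$ epochs is
$$O\Big(n+K\sum_{j<J}\mathbb E F_j\Big). \tag{7}$$

Equations (4) and (7) give the loss bounds of parts 1 and 2, with $L=n$ and $L\le n^d$ respectively. In part 1, the tables give at most $T\sum_jF_j$ wrong values on true states, which is $O(mn)$ in expectation.

In part 3 we have $F_j=0$, so (5) gives $\Pr(e_j>0)\le n2^{-j}$. Once $e_j=0$, no alarm occurs and all later predictions are exact. Lemma 5.1 is not needed here, and it was the only step that required $a_{t+1}$ to precede $O_t$.

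For Theorem 7.1, let $F_j$ count the fluents overwritten in epoch $j$. The derivation of (7) is unchanged, and $\sum_{j<J}F_j\le Z$.

**Time and space.** If $G$ is known, there are $2^{O(K)}n$ connected tops, and the cover is computed once. Each epoch runs at most $2n$ decoders and stores $O(n)$ records. The tables have $O(mn)$ entries in total.

If $G$ is unknown, a cone is specified by its top and at most $Kd^T$ parent sets. The list therefore has size $n^{O(K)}$, and the cover can be recomputed in time $n^{O(K)}$. □

### A.6 Proof of Theorem 6.1: Hiding a State in an Expander

By taking $c$ small we may assume that $K$ is larger than any given constant, since otherwise no $\tau$ satisfies the hypothesis. Put $K'=K-1$. By the minimality of $K$, there is a nonempty $U\subseteq V$ in which every nonempty $S$ with $|S|\le K'$ has more than $\varepsilon|S|$ edges to $U\setminus S$. Distances below are taken in $G[U]$.

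Set
$$\theta=1/100,\qquad \rho=\lceil\sqrt k\,\rceil,\qquad r=\lfloor\theta^2K'/(4k)\rfloor,\qquad I=U\times\{1,\dots,k\}.$$
We say that $v$ *owns* the indices $(v,l)\in I$.

**Lemma A.1** *If $k$ is large enough in terms of $\Delta$ and $\varepsilon$, there is an $(r,0.97)$-expanding hypergraph $(h(i))_{i\in I}$ on $I$ in which the owner of each entry of $h(i)$ is within distance $\rho$ of the owner of $i$.*

PROOF Let $Q$ be the random walk on $G[U]$ that moves to each neighbor with probability $1/(2\Delta)$ and otherwise stays in place. Its matrix is symmetric, with eigenvalues in $[0,1]$. Write
$$\mathcal E(g)=\langle g,g-Qg\rangle=\frac1{2\Delta}\sum_{uv}\big(g(u)-g(v)\big)^2,$$
where the sum is over the edges of $G[U]$. Norms are Euclidean.

*The walk spreads.* Let $g\ge0$ be supported on at most $K'$ vertices. Applying expansion to the level sets of $g^2$ gives
$$\sum_{uv}|g(u)^2-g(v)^2|\ge\varepsilon\|g\|^2.$$
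Also $\sum_{uv}(g(u)+g(v))^2\le2\Delta\|g\|^2$. By Cauchy–Schwarz, $\mathcal E(g)\ge\lambda\|g\|^2$ with $\lambda=\varepsilon^2/(4\Delta^2)$.

Now let $f\ge0$ have sum $j>0$, and suppose $\|f\|^2\ge4j^2/K'$. The function $g=\max(f-j/K',0)$ is supported on at most $K'$ vertices. It satisfies $\mathcal E(g)\le\mathcal E(f)$ and $\|g\|^2\ge\|f\|^2-2j^2/K'\ge\|f\|^2/2$. Hence
$$\|Qf\|^2\le\|f\|^2-\mathcal E(f)\le(1-\lambda/2)\|f\|^2.$$
Since $Q$ preserves sums and never increases norms, every $f\ge0$ with sum $j$ satisfies
$$\|Q^\rho f\|^2\le\max\big\{(1-\lambda/2)^\rho\|f\|^2,\ 4j^2/K'\big\}. \tag{8}$$

*A fixed set rarely fails.* Choose the $l$-th entry of $h(i)$ to be $(v,l)$, where $v$ is the endpoint of an independent $\rho$-step walk from the owner of $i$. The entries of a tuple are then distinct.

Fix $D\subseteq I$ of size $j$ with $1\le j\le r$, and let $f(v)$ count the members of $D$ owned by $v$. Then $\|f\|^2\le kj$. For large $k$, (8) gives $\|Q^\rho f\|^2\le\theta^2j/k$.

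Expose the $kj$ endpoints for $D$ one at a time. Let $X$ count those that repeat an earlier endpoint, and let $\pi_l$ be the conditional probability of a repeat at draw $l$. If $B$ is the final set of endpoints, then on every outcome
$$\sum_l\pi_l\le k\langle Q^\rho f,\mathbf 1_B\rangle\le k\|Q^\rho f\|\sqrt{kj}\le\theta kj.$$
Because $1+\pi_l\le\exp(\pi_l)$, the variable $2^X\exp(-\sum_l\pi_l)$ has expectation at most $1$. Thus
$$\Pr(X>0.03kj)\le\exp(0.01kj)\,2^{-0.03kj}\le\exp(-kj/100).$$
Outside this event, the tuples of $D$ contain at least $0.97kj$ indices.

*No set fails.* Join two indices if their owners are within distance $2\rho$. This graph has degree at most $\Gamma=kd^{2\rho}$. Different components of a set $D$ have disjoint tuples, so it suffices to treat connected sets. The failure events of disjoint sets depend on disjoint sets of walks.

Put $\xi_D=(12\Gamma)^{-|D|}$. The sum of $\xi_D$ over connected sets containing a given index is at most $1/3$. Therefore
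$$\xi_D\prod_{D'\cap D\ne\emptyset}(1-\xi_{D'})\ge\xi_D(2/3)^{|D|}=(18\Gamma)^{-|D|}\ge\exp(-k|D|/100).$$
The last inequality holds for large $k$, since $\log\Gamma=O(\sqrt k)$. This is the hypothesis of the asymmetric Lovász Local Lemma, so with positive probability no set fails. □

**The system.** Define Boolean variables $z_i^t$ for $i\in I$ and $t\ge0$. Layer $0$ is uniform. For $t\ge1$, *gate* $(i,t)$ computes
$$z_i^t=P\big(z^{t-1}|_{h(i)}\big).$$

One layer is simulated by $\rho$ steps of a single action. At time $\rho t+l$, with $0\le l<\rho$, a fluent $v\in U$ holds the counter $l$ and all variables of layer $t$ owned within distance $l$ of $v$. Reading its neighbors extends this radius by one. When the radius reaches $\rho$, the fluent evaluates its $k$ gates, keeps only their outputs, and resets its counter.

This needs at most $\sigma=\rho\,2^{kd^\rho}$ values. Fluents outside $U$ have a fixed constant value. Choose any $u\in U$, and call $z^\tau_{(u,1)}$ the *target*. It can be read from $x_{\rho\tau}(u)$.

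**Marking.** Call $z^t_i$ *leaked* if a fluent within distance $\rho$ of its owner is observed at one of the times $\rho t,\dots,\rho t+\rho-1$. Given the observed sets, the observed values are functions of the leaked variables.

Mark all leaked variables. Then process the layers $t=1,\dots,\tau$ in order. While some gate of layer $t$ is not yet dirty and has more than $0.07k$ marked inputs, declare it *dirty* and mark its output and all its inputs.

The remaining gates are *clean*. Each has at most $0.07k$ marked inputs at the end, because later stages do not mark its input layer. The marking depends only on the observed sets.

**The target is marked with probability at most $0.1$.** Join two gates if they share a variable, as input or output. This graph has degree at most $\Gamma'=(k+1)(kd^\rho+1)$. Call a connected set $D$ of gates *heavy* if at least $|D|$ of its input variables are leaked.

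We claim that, after any declaration, every component $D$ of the dirty gates with $|D|\le r$ is heavy. By Lemma A.1, applied layer by layer, $D$ has at least $0.97k|D|$ input variables, and all are marked. An input that is not leaked was first marked by a dirty gate that shares it, and this gate belongs to $D$. Each declaration marks at most $0.93k+1$ new variables. So at least $(0.04k-1)|D|$ inputs are leaked, which is at least $|D|$ for $k\ge50$.

Put $c_1=k\rho d^\rho$. Whether a fixed set of $j$ gates is heavy depends on at most $c_1j$ observation events. Each event leaks at most $c_1$ variables. The set is therefore heavy with probability at most $2^{c_1j}p^{j/c_1}$. Choose $p$ so small that
$$3\Gamma'\,2^{c_1}p^{1/c_1}\le1/50\qquad\text{and}\qquad c_1p\le1/50.$$
A given gate then lies in a heavy set of size $j$ with probability at most $50^{-j}$.

The target is marked only if it is leaked or its gate is dirty. If the final component of that gate has size at most $r$, the component is heavy. Otherwise, consider the first declaration that creates a component larger than $r$. It merges at most $\Gamma'$ components, one of which has size between $r/\Gamma'$ and $r$ and is heavy. Hence the target is marked with probability at most
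$$\frac1{50}+\frac1{49}+2kn\tau\cdot50^{-r/\Gamma'}.$$
This is at most $0.1$ when $n\tau\le c2^{cK}$ and $c$ is small enough.

**Hybrids.** For $0\le t\le\tau$, let $Y_t$ be the experiment in which the clean gates of layers $1,\dots,t$ output fresh uniform bits and all other gates compute $P$. In each experiment, form the observations from the leaked variables and test whether the given circuit predicts the target.

Experiment $Y_0$ is the real execution, so the test succeeds there with probability at least $2/3$. In $Y_\tau$, an unmarked target is uniform and independent of the observations, so the test succeeds with probability at most $0.55$. Hence, for some $t$ and some fixed observed sets, the success probabilities in $Y_{t-1}$ and $Y_t$ differ by at least $\delta=1/(10\tau)$.

In both experiments, the unmarked variables of layer $t-1$ are fresh uniform bits. They are independent of the marked variables in layers $0,\dots,t-1$. Fix these marked variables so as to preserve the gap. This also fixes the outputs of the dirty gates in layer $t$.

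The test is now a circuit $A$ of size $O(s+n\tau)$ whose inputs are the outputs of the clean gates in layer $t$. In $Y_t$ these outputs are uniform. In $Y_{t-1}$ they are values of $P$ on the tuples $h(i)$, with at most $0.07k$ positions in each tuple fixed to constants and the other variables uniform.

**Removing the constants.** The vertices of $H$ are two copies of $I$ and $2k$ special vertices $[l,\beta]$, for $1\le l\le k$ and $\beta\in\{0,1\}$. In each copy, include the tuple of every clean gate of layer $t$. If position $l$ of that tuple was fixed to $\beta$, replace its entry by $[l,\beta]$.

Any $j\le r$ tuples of $H$ contain at least $(0.97-0.07)kj$ ordinary vertices. So $H$ is $(r,0.9)$-expanding. It has at most $4kn$ vertices, and each ordinary vertex lies in at most $b=kd^\rho$ tuples.

Given a string with halves $y_1,y_2$, draw independent uniform strings $y_1',y_2'$ and compute
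$$\chi=\big(A(y_1)-A(y_1')\big)\big(A(y_2)-A(y_2')\big).$$
Accept with probability $(1+\chi)/2$. For a uniform string, $\mathbb E\chi=0$.

For the output of $\mathrm{Gen}_{H,P}$, the two halves are independent and identically distributed once the special vertices are assigned. The conditional expectation of $\chi$ is therefore a square. With probability $2^{-2k}$, every $[l,\beta]$ is assigned $\beta$, and then this square is at least $\delta^2$. The advantage is thus at least $2^{-2k-1}\delta^2$.

Fixing the distinguisher's coins and decreasing $c$ completes the proof. □

### A.7 Proof of Corollary 6.3: Classification

The first statement follows from Theorem 5.2(1).

For the second, choose $\varepsilon$ and a sequence of graphs in $\mathcal G$ along which $K_\varepsilon(G)/\log n\to\infty$. Take a sufficiently large $k$ and its predicate from Assumption 6.2, and apply Theorem 6.1.

Suppose a learner for the resulting $\sigma$ and $p$ takes polynomial time per step and has expected loss at most an integer-valued polynomial $R(n)$. Average over the initial distribution. For some $\tau\le3R(n)$, the learner mispredicts $x_{\rho\tau}(u)$ with probability at most $1/3$. With its coins fixed, its computation up to that time is a circuit of polynomial size.

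Far enough along the sequence, $n\tau\le c2^{cK}$. Theorem 6.1 then gives a distinguisher of size polynomial in $n$ and advantage inverse polynomial in $n$. Its hypergraph expands up to $r=cK=\omega(\log n)$. This contradicts Assumption 6.2. □
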